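# Two Neurons Suffice: A Short Proof of Bidirectional Norm Preservation

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep networks are hard to train when their signals change scale from layer to layer. Lu, Gould and Ajanthan showed that a wide layer with random orthogonal weights and a Gaussian-Poincaré normalized activation preserves the norms of its forward and backward signals. Their proof compares the whole layer with a Gaussian vector and applies several concentration inequalities. We give a proof that examines only two neurons. It consists of expanding a square and taking the limit of an explicit density in the plane. No Gaussian comparison vector is needed, and the activation is controlled through its growth alone. Both norm-preservation theorems follow at full strength, and they extend to ReLU without smoothing.

## 1 Introduction

Backpropagation multiplies the error signal by one Jacobian per layer. A small systematic change of norm in each layer can therefore make the gradient vanish or explode. This motivates the search for layers that preserve norms while remaining nonlinear.

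Bidirectionally self-normalizing neural networks [Lu et al., 2020] are one such design. Their weights are orthogonal, and both the activation and its derivative have unit second moment under the Gaussian measure. The main results of that work are two norm-preservation theorems, one for each direction of propagation.

The difficulty in proving them is that orthogonality makes the neurons of a layer dependent. The usual remedy is to replace all the pre-activations by independent Gaussians [Lu et al., 2020; Collins and Hayase, 2021; Cademartori and Rush, 2023]. One must then control the independent sum, the length of the Gaussian vector, and the error of the replacement.

This paper shows that the replacement can be skipped. The second moment of a sum involves only pairs of terms, and the law of a pair of pre-activations is known exactly. We make three contributions. First, we obtain both theorems from one short calculation. Second, we remove the assumption that the derivative of the activation is Lipschitz. Third, as a supplement, we pass from one layer to a whole network when the error signal is isotropic and independent of the network.

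## 2 Theory

We recall the setting of [Lu et al., 2020] and then state the results. Complete proofs are in the Appendix. Scalar functions act on vectors coordinate by coordinate, and $\|\cdot\|$ is the Euclidean norm.

### 2.1 Conditions on a Layer

**Definition 1 (Gaussian-Poincaré Normalization).** A differentiable $\phi:\mathbb R\to\mathbb R$ is called Gaussian-Poincaré normalized (GPN) when
$$\mathbb E[\phi(g)^2]=\mathbb E[\phi'(g)^2]=1,\qquad g\sim\mathcal N(0,1).$$

**Definition 2 (Thin-Shell Concentration).** A random vector $\mathbf x\in\mathbb R^d$, given for each width $d$, is called thin-shell concentrated when $\|\mathbf x\|^2/d\to1$ in probability as $d\to\infty$.

**Assumptions.**

1. *The input $\mathbf x\in\mathbb R^d$ is thin-shell concentrated.*
2. *The matrix $\mathbf W$ is Haar distributed on the orthogonal group and independent of $\mathbf x$.*
3. *The activation $\phi$ is GPN.*
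4. *The activation $\phi$ is Lipschitz.*

Lu et al. also require $\phi'$ to be Lipschitz. The independence in Assumption 2 is implicit in their proof. It cannot be omitted, since $\mathbf x=\mathbf W^T(1,\dots,1)^T$ would give $\|\phi(\mathbf{Wx})\|^2/d=\phi(1)^2$.

### 2.2 Norm-Preservation Theorems

Write $\mathbf h=\mathbf{Wx}$ for the vector of pre-activations. One statement covers both directions.

**Theorem 1 (Weighted Averaging).** *Suppose Assumptions 1 and 2 hold. Let $F:\mathbb R\to\mathbb R$ be a Borel function such that $|F(t)|\le Ce^{C|t|}$ for some $C$, and $\mathbb E[F(g)]=0$ for $g\sim\mathcal N(0,1)$. Then for all $M,\epsilon>0$,*
$$\sup_{\|\mathbf a\|_\infty\le M}\ \mathbb P\Big\{\Big|\frac1d\sum_{i=1}^d a_iF(h_i)\Big|\ge\epsilon\Big\}\to0\qquad\text{as }d\to\infty .$$

Taking $F=\phi^2-1$ and $F=(\phi')^2-1$ gives the two main theorems of [Lu et al., 2020], whose numbering we keep.

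**Theorem 2 (Forward Norm-Preservation).** *Under Assumptions 1–4, the output $\phi(\mathbf{Wx})$ is thin-shell concentrated.*

The output thus meets the condition placed on the input, and the theorem can be applied again to the next layer.

**Theorem 3 (Backward Norm-Preservation).** *Under Assumptions 1–4, put $\mathbf D=\mathrm{diag}(\phi'(h_1),\dots,\phi'(h_d))$. If $\mathbf y\in\mathbb R^d$ is deterministic and $\|\mathbf y\|_\infty$ is bounded in $d$, then for every $\epsilon>0$,*
$$\mathbb P\Big\{\frac1d\Big|\|\mathbf{Dy}\|^2-\|\mathbf y\|^2\Big|\ge\epsilon\Big\}\to0\qquad\text{as }d\to\infty .$$

Since $\mathbf W^T$ is an isometry, the same holds for the full backward step $\mathbf y\mapsto\mathbf W^T\mathbf{Dy}$.

**Sketch of the proofs.** Fix $\mathbf x$ and square the average in Theorem 1. The diagonal terms contribute $O(1/d)$ to the expectation. By symmetry, every other term contributes a multiple of the single number $\mathbb E[F(h_1)F(h_2)]$. The density of $(h_1,h_2)$ is proportional to $(1-\|\mathbf u\|^2/\|\mathbf x\|^2)^{(d-4)/2}$, which tends to $e^{-\|\mathbf u\|^2/2}$ when $\|\mathbf x\|^2/d\to1$. That number therefore tends to $(\mathbb E[F(g)])^2=0$.

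### 2.3 From One Layer to a Network

This subsection is not needed for Theorems 2 and 3. A network of depth $L$ computes
$$\mathbf h^{(l)}=\mathbf W^{(l)}\mathbf x^{(l)},\qquad \mathbf x^{(l+1)}=\phi(\mathbf h^{(l)}),\qquad l=1,\dots,L.$$
For an objective $E$, set $\mathbf v=\partial E/\partial\mathbf x^{(L+1)}$ and $\mathbf D^{(l)}=\mathrm{diag}(\phi'(\mathbf h^{(l)}))$. Backpropagation gives
$$\mathbf y^{(L)}=\mathbf D^{(L)}\mathbf v,\qquad \mathbf y^{(l)}=\mathbf D^{(l)}(\mathbf W^{(l+1)})^T\mathbf y^{(l+1)},\qquad \frac{\partial E}{\partial\mathbf W^{(l)}}=\mathbf y^{(l)}(\mathbf x^{(l)})^T.\tag{1}$$

Lu et al. combine Theorems 2 and 3 to conclude that norms are preserved throughout the network. This needs a further argument, because the vector multiplied by $\mathbf D^{(l)}$ in (1) generally depends on $\mathbf h^{(l)}$. Theorem 1 supplies one.

**Theorem 4 (Network Norm-Preservation).** *Fix $L$, and let $\phi$ be Lipschitz and GPN. Let $\mathbf x^{(1)},\mathbf W^{(1)},\dots,\mathbf W^{(L)},\mathbf v$ be independent. Suppose the matrices are Haar orthogonal, $\mathbf x^{(1)}$ and $\mathbf v$ are thin-shell concentrated, and the law of $\mathbf v$ is orthogonally invariant. Then every $\mathbf x^{(l)}$ and $\mathbf y^{(l)}$ is thin-shell concentrated, and*
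$$\frac1d\Big\|\frac{\partial E}{\partial\mathbf W^{(l)}}\Big\|_F\to1\quad\text{in probability},\qquad l=1,\dots,L.$$

This includes the standard Gaussian error signal used in the synthetic experiments of [Lu et al., 2020].

## 3 Examples

### 3.1 Activations with a Kink

ReLU, LeakyReLU and SELU have discontinuous derivatives, so Lu et al. treat them through smooth approximations. Theorem 1 asks for no continuity. After assigning any value to $\phi'(0)$, our proofs of Theorems 2–4 apply unchanged to the normalized versions of these activations, such as $\phi(t)=\sqrt2\max(t,0)$.

### 3.2 An Error Signal That Depends on the Output

Some condition on $\mathbf v$ is necessary in Theorem 4. Take $\phi(t)=\sin t+\cos t$. Then $\phi(t)^2=1+\sin2t$ and $\phi'(t)^2=1-\sin2t$, so $\phi$ is GPN. Both $\phi$ and $\phi'$ are Lipschitz.

For $E=\frac12\|\mathbf x^{(L+1)}\|^2$ we have $\mathbf v=\phi(\mathbf h^{(L)})$ and $\mathbf y^{(L)}=\cos(2\mathbf h^{(L)})$. Theorem 1 gives, in probability,
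$$\frac{\|\mathbf v\|^2}{d}\to1,\qquad \frac{\|\mathbf y^{(L)}\|^2}{d}\to\mathbb E[\cos^2(2g)]=\frac{1+e^{-8}}2 .$$
The backward norm is therefore not preserved for this objective.

## 4 Discussion

We compare our argument with the closest earlier ones and identify the ideas it borrows.

The proof in [Lu et al., 2020] has six lemmas. Two use Gaussian concentration and Bernstein's inequality to control a sum over independent Gaussians. Three transfer that estimate to the sphere, using a tail bound for the Gaussian norm, Gaussian normalization and a rescaling estimate. The last relates $\mathbf{Wx}$ to a uniform point on the sphere. We retain only the fact that a Haar matrix sends a fixed vector to a uniform point, and we reprove it. In place of the rest we compute one area element and apply dominated convergence.

Related statements occur in the analysis of message-passing algorithms. Takeuchi [2017, Lemma 1] proves a strong law for pseudo-Lipschitz functions of a unitarily invariant vector. Cademartori and Rush [2023, Lemma 18] prove a concentration version for Haar orthogonal matrices, combining a pseudo-Lipschitz comparison with a separate concentration lemma. For Theorems 2 and 3 the comparison method can be shortened by using Chebyshev's inequality throughout. Even then it has the three estimates listed in the Introduction, and the third relies on regularity of the test function. Our proof has no comparison step, which is why it needs no such regularity. It does not give exponential tail bounds, but Theorems 2 and 3 assert none.

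Collins and Hayase [2021] find the limiting empirical distribution of $\mathbf{Wx}$ through Gaussian normalization and the method of moments. They then pass to activations with the continuous mapping theorem. That step concerns unweighted averages, whereas Theorem 3 has the weights $y_i^2$. They also prove asymptotic freeness of the layerwise Jacobians. Under their hypotheses, this determines the limit of the trace in our proof of Theorem 4, along with much finer spectral information. What we add there is an elementary derivation.

Our two ingredients are classical. The Gaussian limit of a fixed number of spherical coordinates is the Poincaré–Borel lemma; see [Diaconis and Freedman, 1987] for the density approach and its history. Deducing a law of large numbers from the two-particle marginal of an exchangeable system is a basic device in propagation of chaos [Kac, 1956; Sznitman, 1991], where the sphere is a standard example. Our contribution is to observe that these ingredients prove both norm-preservation theorems directly, including the weights, the unbounded test function and the random input norm.

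## 5 Conclusion

Forward and backward norm preservation both follow from the joint law of two neurons. The resulting proof is shorter, uses weaker tools and covers more activations than the original. Our results concern random weights at fixed depth. They do not address trained weights or depth that grows with the width.

## References

C. Cademartori and C. Rush. A non-asymptotic analysis of generalized approximate message passing algorithms with right rotationally invariant designs. arXiv:2302.00088, 2023.

B. Collins and T. Hayase. Asymptotic freeness of layerwise Jacobians caused by invariance of multilayer perceptron: the Haar orthogonal case. arXiv:2103.13466, 2021.

P. Diaconis and D. Freedman. A dozen de Finetti-style results in search of a theory. *Annales de l'I.H.P. Probabilités et Statistiques*, 23:397–423, 1987.

M. Kac. Foundations of kinetic theory. In *Proceedings of the Third Berkeley Symposium on Mathematical Statistics and Probability*, volume 3, 1956.

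Y. Lu, S. Gould and T. Ajanthan. Bidirectionally self-normalizing neural networks. arXiv:2006.12169, 2020.

A.-S. Sznitman. Topics in propagation of chaos. In *École d'Été de Probabilités de Saint-Flour XIX*, Lecture Notes in Mathematics 1464. Springer, 1991.

K. Takeuchi. Rigorous dynamics of expectation-propagation-based signal recovery from unitarily invariant measurements. arXiv:1701.05284, 2017.

## Appendix A: Proofs

**Notations.** We write $t_+=\max(t,0)$, and $\|\cdot\|_{\rm op}$ for the operator norm. The uniform law on a sphere is normalized surface area. A Haar matrix $\mathbf W$ has the same law as $\mathbf{WU}$ and $\mathbf{UW}$ for every fixed orthogonal $\mathbf U$.

### A.1 The Norm-Preservation Theorems

**Lemma 1.** *Let $d\ge5$, let $\mathbf x$ be fixed with $r=\|\mathbf x\|>0$, and let $\mathbf W$ be Haar orthogonal. Any two distinct coordinates of $\mathbf{Wx}$ have the joint density*
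$$\frac{d-2}{2\pi r^2}\Big(1-\frac{\|\mathbf u\|^2}{r^2}\Big)_+^{(d-4)/2},\qquad\mathbf u\in\mathbb R^2.$$

*Proof.* Let $\boldsymbol\theta$ be uniform on the sphere of radius $r$ and independent of $\mathbf W$. Given $\boldsymbol\theta$, the vector $\mathbf W\boldsymbol\theta$ has the law of $\mathbf{Wx}$, because $\boldsymbol\theta=\mathbf{Ux}$ for some orthogonal $\mathbf U$. Given $\mathbf W$, it has the law of $\boldsymbol\theta$. So $\mathbf{Wx}$ is uniform on the sphere, and it suffices to treat the first two coordinates.

Up to a null set, the sphere consists of the points $(\mathbf u,\rho\,\boldsymbol\omega)$, where $\|\mathbf u\|<r$, $\rho=\sqrt{r^2-\|\mathbf u\|^2}$, and $\boldsymbol\omega$ is a unit vector in $\mathbb R^{d-2}$. Varying $\mathbf u$ and varying $\boldsymbol\omega$ give orthogonal tangent directions. They contribute the factors $\sqrt{1+\|\nabla\rho\|^2}=r/\rho$ and $\rho^{d-3}$ to the area element. Hence the density of $\mathbf u$ is proportional to $\rho^{d-4}$. The constant follows from
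$$\int_{\mathbb R^2}\Big(1-\frac{\|\mathbf u\|^2}{r^2}\Big)_+^{(d-4)/2}\mathrm d\mathbf u=\pi r^2\int_0^1(1-t)^{(d-4)/2}\,\mathrm dt=\frac{2\pi r^2}{d-2}.\qquad\blacksquare$$

*Proof of Theorem 1.* Put $S=\frac1d\sum_ia_iF(h_i)$ and $s=\|\mathbf x\|^2/d$. Let $d\ge8$, and condition on a value of $\mathbf x$ with $\frac12\le s\le2$. By Lemma 1, each pair $(h_i,h_j)$ with $i\ne j$ has density
$$p_{d,s}(\mathbf u)=\frac{d-2}{2\pi sd}\Big(1-\frac{\|\mathbf u\|^2}{sd}\Big)_+^{(d-4)/2}\le e^{-\|\mathbf u\|^2/8}.\tag{2}$$
The bound uses $(1-t)_+\le e^{-t}$ and $(d-4)/(2sd)\ge1/8$. The square $S^2$ has $d$ diagonal terms and fewer than $d^2$ other terms, so $\mathbb E[S^2\mid\mathbf x]\le M^2B(d,s)$, where
$$B(d,s)=\frac1d\int F(u_1)^2\,p_{d,s}(\mathbf u)\,\mathrm d\mathbf u+\Big|\int F(u_1)F(u_2)\,p_{d,s}(\mathbf u)\,\mathrm d\mathbf u\Big|.$$

As $(d,s)\to(\infty,1)$, the density $p_{d,s}(\mathbf u)$ tends pointwise to $\frac1{2\pi}e^{-\|\mathbf u\|^2/2}$. By (2) and the growth bound on $F$, dominated convergence applies to both integrals. The first tends to $\mathbb E[F(g)^2]<\infty$, and the second to $(\mathbb E[F(g)])^2=0$. Thus $B(d,s)\to0$.

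Given $\eta>0$, choose $\delta\in(0,\frac12)$ such that $B(d,s)\le\eta$ for all large $d$ and all $s$ with $|s-1|<\delta$. For such $d$, Markov's inequality applied to $S^2$ gives
$$\mathbb P\{|S|\ge\epsilon\}\le\mathbb P\{|s-1|\ge\delta\}+M^2\eta/\epsilon^2 .$$
The right side does not depend on $\mathbf a$. Its first term tends to zero by Assumption 1, and $\eta$ is arbitrary. $\blacksquare$

*Proof of Theorems 2 and 3.* If $\phi$ is $K$-Lipschitz, then $|\phi(t)|\le|\phi(0)|+K|t|$ and $|\phi'|\le K$. So the Borel functions $\phi^2-1$ and $(\phi')^2-1$ satisfy the growth bound. They have Gaussian mean zero because $\phi$ is GPN. Apply Theorem 1 to
$$\frac{\|\phi(\mathbf h)\|^2}d-1=\frac1d\sum_i\big(\phi(h_i)^2-1\big),\qquad \frac{\|\mathbf{Dy}\|^2-\|\mathbf y\|^2}d=\frac1d\sum_iy_i^2\big(\phi'(h_i)^2-1\big).\qquad\blacksquare$$

### A.2 The Extension to a Network

The next fact is standard; compare [Takeuchi, 2017, Corollary 1]. It is also a case of Theorem 1.

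**Lemma 2.** *Let $\mathbf z$ be thin-shell concentrated with an orthogonally invariant law. Let $\mathbf A$ be a random symmetric matrix, independent of $\mathbf z$, with $\|\mathbf A\|_{\rm op}\le M$ for a constant $M$. Then $(\mathbf z^T\mathbf{Az}-\operatorname{tr}\mathbf A)/d\to0$ in probability.*

*Proof.* First let $\mathbf A$ be fixed, with eigenvalues $a_i$. Take a Haar matrix $\mathbf W$ independent of $\mathbf z$. By invariance, $\mathbf z^T\mathbf{Az}-\operatorname{tr}\mathbf A$ has the law of $\sum_ia_i\big((\mathbf{Wz})_i^2-1\big)$. Theorem 1 with $F(t)=t^2-1$ gives the claim uniformly over $\|\mathbf A\|_{\rm op}\le M$. For random $\mathbf A$, condition on $\mathbf A$. $\blacksquare$

*Proof of Theorem 4.* Each $\mathbf x^{(k)}$ is independent of $\mathbf W^{(k)}$. By Theorem 2 and induction, all the $\mathbf x^{(k)}$ are thin-shell concentrated.

Fix $l$, and choose $K\ge1$ with $|\phi'|\le K$. Define
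$$\mathbf A_{l-1}=\mathbf I,\qquad \mathbf A_k=\mathbf D^{(k)}\mathbf W^{(k)}\mathbf A_{k-1}(\mathbf W^{(k)})^T\mathbf D^{(k)}\quad(l\le k\le L),\qquad \tau_k=\frac1d\operatorname{tr}\mathbf A_k .$$
Then $\|\mathbf A_k\|_{\rm op}\le K^{2L}$, and (1) gives $\|\mathbf y^{(l)}\|^2=\mathbf v^T\mathbf A_L\mathbf v$. Since $\mathbf v$ is independent of $\mathbf A_L$, Lemma 2 reduces the claim about $\mathbf y^{(l)}$ to showing that $\tau_L\to1$ in probability.

Let $\mathbf w_i^T$ be the rows of $\mathbf W^{(k)}$, so that
$$\tau_k=\frac1d\sum_i\phi'(h_i^{(k)})^2\;\mathbf w_i^T\mathbf A_{k-1}\mathbf w_i .$$
The vectors $\sqrt d\,\mathbf w_i$ have norm $\sqrt d$, share one orthogonally invariant law, and are independent of $\mathbf A_{k-1}$. The triangle inequality, Lemma 2 and bounded convergence therefore give
$$\mathbb E\Big|\tau_k-\tau_{k-1}\cdot\frac1d\sum_i\phi'(h_i^{(k)})^2\Big|\le K^2\,\mathbb E\big|\mathbf w_1^T\mathbf A_{k-1}\mathbf w_1-\tau_{k-1}\big|\to0 .$$
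This step requires no independence between $\mathbf D^{(k)}$ and $\mathbf W^{(k)}$.

By Theorem 3 with $\mathbf y=(1,\dots,1)^T$, the average $\frac1d\sum_i\phi'(h_i^{(k)})^2$ tends to $1$ in probability. Starting from $\tau_{l-1}=1$, induction gives $\tau_L\to1$ in probability. Finally, $\|\partial E/\partial\mathbf W^{(l)}\|_F=\|\mathbf y^{(l)}\|\,\|\mathbf x^{(l)}\|$ by (1), which proves the last assertion. $\blacksquare$
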